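# Order-free tensor trains: one set of polynomial-size cores for all orderings of the modes

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonical polyadic decomposition (CPD) can be written as a tensor train (TT) whose cores may be chained in any order. This paper shows that, up to a polynomial loss, this property follows from the TT-ranks alone. Suppose that a real or complex $Q$-order tensor has TT-ranks at most $R$ in every ordering of its modes. Then a single family of $Q$ third-order cores, of bond dimension at most $R^{\log_2 9}\le R^{3.17}$, represents it in all $Q!$ orderings. The bound is independent of the order and of the dimensions, and nothing else is assumed about the tensor.

Omitting cores contracts the corresponding modes with fixed generic reference vectors. For prescribed reference vectors, as needed for the marginals of a probability tensor, the bound is multiplied by $Q+1$. For trains with this marginalization property, the exponent cannot be lowered below $\log_3 4$, and prescribed vectors can force a factor linear in $Q$. In exact arithmetic, a randomized algorithm converts one TT decomposition into such a family, of bond dimension at most $4R^{\log_2 9}$, in expected polynomial time. The cores need not all commute as matrices.

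**Keywords:** tensor trains, canonical polyadic decomposition, mode ordering, unfolding ranks, read-once oblivious branching programs.

## 1. Introduction

The CPD and the TT decomposition both describe a high-order tensor with a number of parameters linear in the order. The CPD treats all modes alike, but its rank is difficult to determine. The TT decomposition is computed by matrix factorizations, and its minimal ranks are ranks of unfoldings [2]. However, it depends on an ordering of the modes. A change of ordering generally changes both the ranks and the cores.

Zniyed, Boyer, de Almeida and Favier [1] use the passage from the first model to the second for estimation. A rank-$R$ CPD is a train of third-order CPDs, and their JIRAFE method retrieves the factors from its cores. As they observe, the numbering of the factors is arbitrary. The train of a CPD therefore has two properties:

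1. Its ranks are small in every ordering.
2. The same cores serve in every ordering, so that each core belongs to a mode rather than to a position.

The second property is what allows a core to play the role of a factor. The first looks much weaker: it provides $Q!$ separate trains, in which the core of a mode may depend on the whole set of modes preceding it. Nor does it bound the canonical rank, since the W tensor has all TT-ranks equal to $2$ and canonical rank $Q$ (see [3]).

In this work, the two properties are shown to be polynomially equivalent. Let $R$ be the largest TT-rank over all orderings. The contributions are the following.

- Every tensor has an *order-free train* of bond dimension at most $R^{\log_2 9}$. The same cores give all partial contractions with generic reference vectors (Theorem 3).
- For arbitrary reference vectors, $(Q+1)R^{\log_2 9}$ suffices. In particular, all marginals of a probability tensor are products of one fixed set of matrices, taken in any order (Theorem 4 and Corollary 1).
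- For trains that give these partial contractions, both losses are unavoidable. Bond dimension $R^{\log_3 4}$ can be necessary for generic references, and bond dimension $Q$ can be necessary for prescribed references with $R=2$ (Theorem 5).
- Given $R$ and one TT decomposition, an order-free train within a factor $4$ of the first bound is computed in expected polynomial time, in exact arithmetic (Theorem 6).

Tensors with small ranks in every ordering have been studied in several fields. Florido-Llinàs et al. [3] call them MPS-under-permutations and obtain product decompositions under additional hypotheses, such as translation invariance or injectivity. They form the flattening variety of Draisma and Kuttler [4]. In complexity theory, they correspond to read-once oblivious algebraic branching programs of small width in every order, which Ramya and Tengse [5] compare with commutative and diagonal programs. Bhargava and Tengse [6] construct commutative programs when the space of all partial derivatives is small. That hypothesis is stronger: this space has dimension $2^Q$ already for a product of $Q$ variables.

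The closest tools are the low-support and cone-closed bases of [7, 8, 9]. Used directly, they yield order-free trains of size $Q^{O(\log R)}$ (Remark 2). To obtain a polynomial bound, we combine them with a double counting over a random half of the modes. This step is a linear-algebraic version of the encoding of minimal fragments used for the sunflower lemma [10] and the Kahn–Kalai conjecture [11]. We know of no earlier polynomial bound for general tensors.

The result stops short of giving pairwise commuting cores of polynomial size. Here the value of the train is independent of the order, but the intermediate matrix products need not be.

Section 2 fixes the notation and Section 3 defines order-free trains. Section 4 establishes the equivalence. Section 5 treats prescribed references and lower bounds, and Section 6 gives the algorithm. Section 7 concludes. The longer proofs are in the Appendix.

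## 2. Notations and algebraic background

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Throughout, $\mathcal X$ is a nonzero tensor of size $N_1\times\cdots\times N_Q$, and

$$[Q]=\{1,\dots,Q\},\qquad N=\max_q N_q,\qquad \gamma=\log_2 3 .$$

The standard basis vectors are $\epsilon_n$. The Kronecker and outer products are $\otimes$ and $\circ$. The contraction of mode $q$ with a vector $x$, without conjugation, is written $\bullet_q\,x$. Modes keep their labels after a contraction, so contractions in different modes commute.

For $S\subseteq[Q]$, the symbol $\bullet\,x_S$ denotes contraction with $x_q$ in each mode $q\in S$. A full contraction is written $\mathcal X(x_S,y_{S^c})$. A property holds for *generic* vectors if it holds outside the zero set of a nonzero polynomial, which may depend on $\mathcal X$.

**Definition 1.** For $S\subseteq[Q]$, let $W_S$ be the span of all tensors $\mathcal X\bullet x_S$. Put

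$$R_S=\dim W_S,\qquad R=\max_S R_S .$$

Thus $W_S$ is the row space of the unfolding whose rows are indexed by the modes in $S$. The minimal TT-ranks for an ordering are the numbers $R_S$ for its initial segments $S$ [2]. Hence $R$ is the largest TT-rank over all orderings.

**Lemma 1.**

1. If $q\notin S$, then $W_{S\cup\{q\}}$ is spanned by the tensors $w\bullet_q\epsilon_n$ with $w\in W_S$.
2. Let $A,B$ be complementary sets of modes, and let $(g)$ and $(g')$ be bases of $W_A$ and $W_B$. Then, up to the order of the modes, there are scalars $c_{g',g}$ such that

$$\mathcal X=\sum_{g',g}c_{g',g}\;g'\circ g. \tag{1}$$

*Proof.* The first assertion follows from the definition. The second says that a matrix belongs to the tensor product of its column space and its row space. ∎

We also need a standard counting inequality.

**Lemma 2.** If a finite family $\mathcal D$ of finite sets is closed under taking subsets, then

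$$\sum_{\sigma\in\mathcal D}2^{|\sigma|}\le|\mathcal D|^\gamma .$$

*Proof.* Use induction on the size of the ground set, the empty ground set being immediate. Fix an element $y$. Suppose that $u$ members avoid $y$ and $v$ contain it, so that $u\ge v$. The first family is closed under subsets, and so is the second after deletion of $y$. The sum is therefore at most $u^\gamma+2v^\gamma$. Finally, $(u+v)^\gamma-u^\gamma$ is nondecreasing in $u$ and equals $2v^\gamma$ at $u=v$. ∎

## 3. Order-free trains

For a core $\mathcal G_q$ of size $K\times N_q\times K$, write

$$G_q(x)=\sum_n x_n\,\mathcal G_q(:,n,:).$$

**Definition 2.** Let $e=(e_1,\dots,e_Q)$, with $e_q\in\mathbb K^{N_q}$, be a tuple of *reference vectors*. An *order-free train of size $K$* for $(\mathcal X,e)$ consists of cores $\mathcal G_1,\dots,\mathcal G_Q$ and vectors $a,b\in\mathbb K^K$ such that

$$a^TG_{q_1}(x_{q_1})\cdots G_{q_m}(x_{q_m})\,b=\mathcal X(x_S,e_{S^c}),\qquad S=\{q_1,\dots,q_m\}, \tag{2}$$

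for every sequence of distinct modes $q_1,\dots,q_m$, $0\le m\le Q$, and all vectors $x_q$.

When $m=Q$, the reference vectors disappear. For every permutation $\pi$, we obtain

$$\mathcal X(n_1,\dots,n_Q)=a^T\,\mathcal G_{\pi(1)}(:,n_{\pi(1)},:)\cdots\mathcal G_{\pi(Q)}(:,n_{\pi(Q)},:)\,b. \tag{3}$$

The same cores thus give a TT decomposition in every ordering. In particular, $K\ge R$.

A CPD with $K$ terms and factors $P_q$ is the diagonal case. If no entry of any $P_q^Te_q$ vanishes, then (2) holds with

$$G_q(x)=\operatorname{diag}(P_q^Tx)\operatorname{diag}(P_q^Te_q)^{-1},\qquad a=\mathbf 1,\qquad b_r=\prod_q(P_q^Te_q)_r .$$

Up to scaling, these are the cores of [1, Theorem 3].

**Remark 1.** If all $e_q$ are nonzero, one can arrange that $G_q(e_q)=I$. Complete $e_q$ to a basis and redefine $G_q$ on the vector $e_q$ only. For tuples of these basis vectors, the new identity (2) is the old one with some modes omitted. Multilinearity gives the general case.

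## 4. Equivalence between small TT-ranks in every ordering and an order-free train

In an ordinary train, the bond space after the modes of $S$ is $W_S$. There are $2^Q$ such spaces, linked by contraction with the reference vectors. We keep only the part of each space that is not inherited from smaller sets.

**Definition 3.** Fix $e$. For disjoint sets $A,U\subseteq[Q]$, put

$$D_{A,U}=\sum_{q\in U}W_{(A\cup U)\setminus\{q\}}\bullet_q e_q\ \subseteq\ W_{A\cup U},$$

$$d(A,U)=\dim\big(W_{A\cup U}/D_{A,U}\big),\qquad p(A)=\sum_{U\subseteq A^c}d(A,U).$$

Choose tensors in $W_{A\cup U}$ whose classes form a basis of the quotient. They are called the *innovations relative to $A$ with support $U$*.

Since $D_{A,\emptyset}=0$, the innovations with empty support form a basis of $W_A$. The first theorem turns innovations into cores.

**Theorem 1.** For every $e$ and every partition $[Q]=A\sqcup B$, the pair $(\mathcal X,e)$ has an order-free train of size $p(A)\,p(B)$. Its cores have the form

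$$G_q(x)=L'_q(x)\otimes I\quad(q\in A),\qquad G_q(x)=I\otimes L_q(x)\quad(q\in B). \tag{4}$$

*Proof.* See Appendix 8.1. ∎

The sum defining $p(A)$ has exponentially many terms. The next theorem bounds a different sum, in which $A\cup U$ is fixed instead of $A$.

**Theorem 2.** For generic $e$ and every $S\subseteq[Q]$,

$$\sum_{U\subseteq S}d(S\setminus U,U)\le R_S^{\,\gamma}. \tag{5}$$

Moreover, $d(S\setminus U,U)=0$ whenever $|U|>\log_2R_S$.

*Proof.* See Appendix 8.2. ∎

The main result follows by comparing the two sums.

**Theorem 3.** Let $\mathcal X$ be any nonzero real or complex tensor. For generic $e$, the smallest size $K$ of an order-free train for $(\mathcal X,e)$ satisfies

$$R\ \le\ K\ \le\ \Big(2^{-Q}\sum_{S\subseteq[Q]}R_S^{\,\gamma}\Big)^2\ \le\ R^{\log_2 9}. \tag{6}$$

In particular, $\mathcal X$ has cores of bond dimension at most $R^{\log_2 9}$ that satisfy (3) for all permutations.

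*Proof.* The lower bound follows from (3). Put $\mu=2^{-Q}\sum_SR_S^\gamma$, so that $\mu\le R^\gamma$. The map $(A,U)\mapsto(A\cup U,U)$ is a bijection from disjoint pairs to pairs $(S,U)$ with $U\subseteq S$. Theorem 2 therefore gives

$$2^{-Q}\sum_Ap(A)=2^{-Q}\sum_S\sum_{U\subseteq S}d(S\setminus U,U)\le\mu. \tag{7}$$

If $A$ is uniformly distributed, then so is $A^c$. Some $A$ thus satisfies $p(A)+p(A^c)\le2\mu$, and hence $p(A)p(A^c)\le\mu^2$. Apply Theorem 1. ∎

Only the reference vectors are generic in this theorem. The tensor may have rank-deficient factors, or a canonical rank far above its dimensions.

**Remark 2.** The choice of $A$ is essential. For $A=\emptyset$, the bound on supports in Theorem 2 gives only

$$K\le R\sum_{j\le\log_2R}\binom Qj,$$

which is the direct consequence of low-support bases mentioned in the introduction.

The count $p(\emptyset)$ can indeed be superpolynomial. Take the outer product of $k$ W tensors of order $n\ge2$, for which $R=2^k$. In each factor, the empty set and every singleton support an innovation. The quotients of Definition 3 multiply under outer products, so $p(\emptyset)\ge(n+1)^k$. By (7), the average of $p(A)$ is nevertheless at most $3^k$.

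## 5. Prescribed reference vectors and lower bounds

### 5.1. Marginals

Applications may impose reference vectors that are not generic. Interpolation handles this case.

**Theorem 4.** For every $e$, the pair $(\mathcal X,e)$ has an order-free train of size at most $(Q+1)R^{\log_2 9}$.

*Proof.* Let $\Delta$ be a nonzero polynomial outside whose zero set Theorem 3 applies. Choose $e^*$ with $\Delta(e^*)\ne0$, and put $e(\tau)=e+\tau(e^*-e)$. The polynomial $\Delta(e(\tau))$ is nonzero, so there are distinct $\tau_0,\dots,\tau_Q$ at which it does not vanish. For each $j$, take a train for $(\mathcal X,e(\tau_j))$ from Theorem 3.

There are scalars $\lambda_j$ with $f(0)=\sum_j\lambda_jf(\tau_j)$ for all polynomials $f$ of degree at most $Q$. Each function $\tau\mapsto\mathcal X(x_S,e(\tau)_{S^c})$ is such a polynomial. The direct sum of the $Q+1$ trains, with the $j$-th left vector multiplied by $\lambda_j$, therefore satisfies (2). ∎

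Probability mass functions [12] are among the applications of high-order CPDs named in [1]. For them, contraction with the all-ones vector is marginalization.

**Corollary 1.** Let $Z_1,\dots,Z_Q$ be random variables with finite ranges. Suppose that all unfoldings of their joint probability tensor have rank at most $R$. Then there are real matrices $G_{q,n}$ and vectors $a,b$, of dimension at most $(Q+1)R^{\log_2 9}$, such that $\sum_nG_{q,n}=I$ for each $q$ and

$$\Pr(Z_{q_1}=n_1,\dots,Z_{q_m}=n_m)=a^TG_{q_1,n_1}\cdots G_{q_m,n_m}b$$

for every sequence of distinct indices $q_1,\dots,q_m$.

*Proof.* Apply Theorem 4 and Remark 1 with $e_q=\mathbf 1$. ∎

This is an analogue of an observable operator model [13] for variables revealed in an arbitrary order. One linearly updated row vector determines all conditional distributions of the unrevealed variables. Its update does not use the set of variables already seen. The matrices may have negative entries.

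### 5.2. Necessity of the two losses

**Theorem 5.**

1. For every $m\ge1$, there is a tensor of order $3m$ with $R=3^m$ such that, for generic $e$, every order-free train for $(\mathcal X,e)$ has size at least $4^m=R^{\log_34}$.
2. For every $Q\ge2$, there is a probability tensor with $R=2$ such that every order-free train with references $e_q=\mathbf 1$ has size at least $Q$.

*Proof.* See Appendix 8.3. ∎

The best exponent in Theorem 3 therefore lies between $1.26$ and $3.17$. Both lower bounds use the partial contractions in (2). They are not asserted for cores that satisfy only (3).

## 6. Computing an order-free train from one TT decomposition

The number of spaces $W_S$ is exponential, but few of them have to be visited. For an innovation $g$ relative to $A$, denote its support by $U(g)$. For $U(g)\subseteq S\subseteq A^c$, put

$$g^S=g\bullet e_{S\setminus U(g)}\in W_{A\cup S}.$$

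### 6.1. Algorithmic description

---

**Algorithm 1.** Order-free train from a TT decomposition

**Input:** a bound $R$ on all unfolding ranks of $\mathcal X$, and a TT decomposition with ranks at most $R$.

**Output:** reference vectors $e$ and an order-free train for $(\mathcal X,e)$.

1. Draw $e$ with independent Gaussian entries. Draw $A\subseteq[Q]$ uniformly and set $B=A^c$.
2. Find rows of the unfolding that form a basis of $W_A$. To do so, add the modes of $A$ one at a time, each time extracting a basis from the slices of the previous basis. These rows are the innovations with empty support.
3. Take the supports $U$ of innovations in order of increasing size. For each $q\in B\setminus U$, set $S=U\cup\{q\}$ and proceed as follows.
   - List the tensors $h^S$ for all known innovations with $U(h)\subseteq S$.
   - Append the slices $g\bullet_q\epsilon_n$ with $U(g)=U$. Each slice independent of the preceding list becomes an innovation with support $S$.
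   - Expand these slices in the tensors $h^S$. This gives the corresponding rows of $L_q$, as in (8) below.
4. Repeat steps 2 and 3 with $A$ and $B$ exchanged. Whenever the total number of innovations exceeds $4R^\gamma$, restart from step 1.
5. Return the cores (4) and the boundary vectors (11) below.

---

### 6.2. Analysis of the computational cost

**Theorem 6.** In exact arithmetic, Algorithm 1 returns an order-free train of size at most $4R^{\log_2 9}$. Its expected number of operations is $O(Q^2N^2R^{4+2\gamma})$.

*Proof.* We use Lemma 3 of the Appendix and argue by induction on the size of the supports. When a set $S$ is first visited, all innovations with smaller supports are known. The initial list then spans $D_{A,S}$, and the appended slices complete it to a spanning family of $W_{A\cup S}$. Later visits to $S$ add no innovation. If a nonempty set $S$ is never visited, Lemma 3(2) gives $d(A,S)=0$. The algorithm thus carries out the construction of Theorem 1.

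With probability one, $e$ is generic. By (7) and Markov's inequality, a trial satisfies $p(A)+p(B)\le4R^\gamma$ with probability at least $1/2$. In that case $p(A)p(B)\le4R^{2\gamma}$.

It remains to bound the cost of a trial. Put $P=4R^\gamma$. Each tensor in a list is obtained by contracting some modes of $\mathcal X$ with vectors. It therefore inherits a TT decomposition with ranks at most $R$ in the original ordering. An inner product of two such tensors costs $O(QNR^3)$ operations [2].

Each list lies in a space of dimension at most $R$. For a list of length $\ell$, extracting a basis and expanding the other members by Gram matrices takes $O(\ell R)$ inner products and $O(\ell R^2)$ other operations. There are $O(QP)$ lists, each of length $O(P+NR)$. The total is

$$O\big(QP(P+NR)R\cdot QNR^3\big)=O(Q^2N^2R^{4+2\gamma}).$$

Finally, the two runs of step 2 select bases of rows and of columns of the same unfolding. The matrix $(c_{g',g})$ in (1) is the inverse of their intersection submatrix. Computing it and writing the output stay within the stated bound. ∎

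## 7. Conclusion

Small TT-ranks in every ordering are polynomially equivalent to the existence of one set of cores valid in every ordering. The equivalence holds for all real and complex tensors, uniformly in the order and the dimensions, and it is constructive. A feature of the CPD train, namely that each mode owns a core independent of its position, thus extends to every tensor with small unfolding ranks.

Three questions are not settled here: the optimal exponent, the behaviour of the construction under noise, and the existence of pairwise commuting cores of polynomial size. In (4), cores from different halves commute, while cores in the same half need not.

## 8. Appendix

### 8.1. Proof of Theorem 1

Fix the innovations relative to $A$, and keep the notation $U(g)$ and $g^S$ of Section 6.

**Lemma 3.** Let $S\subseteq B$.

1. The tensors $g^S$ with $U(g)\subseteq S$ span $W_{A\cup S}$. Those with $U(g)\subsetneq S$ span $D_{A,S}$.
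2. For each $q\in S$, the space $W_{A\cup S}$ is spanned by $D_{A,S}$ and the slices $g\bullet_q\epsilon_n$ with $U(g)=S\setminus\{q\}$.

*Proof.* We prove the first assertion by induction on $|S|$. For $q\in S$, the induction hypothesis shows that $W_{(A\cup S)\setminus\{q\}}\bullet_qe_q$ is spanned by the $g^S$ with $U(g)\subseteq S\setminus\{q\}$. Summing over $q$ gives the statement about $D_{A,S}$. The innovations with support $S$ complete this space to $W_{A\cup S}$.

For the second assertion, Lemma 1 and the first assertion show that the tensors $g^{S\setminus\{q\}}\bullet_q\epsilon_n$ span $W_{A\cup S}$. If some $q'\in S\setminus\{q\}$ lies outside $U(g)$, such a tensor equals

$$\big(g^{S\setminus\{q,q'\}}\bullet_q\epsilon_n\big)\bullet_{q'}e_{q'},$$

and so belongs to $D_{A,S}$. ∎

**Cores for the modes of $B$.** Index the coordinates of $\mathbb K^{p(A)}$ by the innovations, with unit vectors $\delta_g$. Let $q\in B\setminus U(g)$. By Lemma 3(1), we can choose coefficients such that

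$$g\bullet_q\epsilon_n=\sum_{h:\ U(h)\subseteq U(g)\cup\{q\}}[L_q(\epsilon_n)]_{g,h}\;h^{U(g)\cup\{q\}}. \tag{8}$$

Set all other entries of $L_q(\epsilon_n)$ to zero, and extend $L_q$ linearly. Define also a vector $\beta$ by $\beta_g=g^B\in\mathbb K$.

Now let $S$ be any set with $U(g)\subseteq S\subseteq B\setminus\{q\}$. Contracting (8) with $e_{S\setminus U(g)}$ gives

$$g^S\bullet_qx=\sum_{h:\ U(h)\subseteq U(g)\cup\{q\}}[L_q(x)]_{g,h}\;h^{S\cup\{q\}}. \tag{9}$$

The coefficients do not depend on $S$. This is why one matrix can serve at every position.

Say that a row vector $v$ *represents $w$ at $S$* if $v_g=0$ unless $U(g)\subseteq S$, and

$$w=\sum_{g:\ U(g)\subseteq S}v_g\,g^S.$$

Suppose that this holds and that $q\in B\setminus S$. By (9), the vector $vL_q(x)$ represents $w\bullet_qx$ at $S\cup\{q\}$. Moreover, $v\beta=w\bullet e_{B\setminus S}$.

If $g$ has empty support, then $\delta_g^T$ represents $g$ at $\emptyset$. Induction gives, for all distinct $q_1,\dots,q_m\in B$,

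$$\delta_g^TL_{q_1}(x_{q_1})\cdots L_{q_m}(x_{q_m})\,\beta=g(x_S,e_{B\setminus S}),\qquad S=\{q_1,\dots,q_m\}. \tag{10}$$

**Coupling the two halves.** Exchange $A$ and $B$. This gives matrices $L'_q$ of size $p(B)$ for $q\in A$, and a vector $\beta'$, which satisfy the analogue of (10) for a basis $(g')$ of $W_B$. With the coefficients of (1), define the cores by (4) and put

$$a=\sum_{g',g}c_{g',g}\;\delta_{g'}\otimes\delta_g,\qquad b=\beta'\otimes\beta, \tag{11}$$

where the sum runs over the innovations with empty support.

Consider any sequence of distinct modes, with underlying set $S$. By (4), its matrix product is the Kronecker product of the products over its subsequences in $A$ and in $B$. By (10), the left side of (2) equals

$$\sum_{g',g}c_{g',g}\;g'(x_{S\cap A},e_{A\setminus S})\;g(x_{S\cap B},e_{B\setminus S}).$$

By (1), this is $\mathcal X(x_S,e_{S^c})$. ∎

### 8.2. Proof of Theorem 2

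We first construct a cone-closed basis in the sense of [9]. The short argument is included for completeness.

Fix $S$. Let $t=(t_{q,n})$ be indeterminates, with $q\in S$ and $1\le n\le N_q$. A *pattern* is a set $\sigma$ of such pairs $(q,n)$, containing at most one pair for each mode. Let $w_\sigma(t)$ be the contraction of $\mathcal X$ with $\epsilon_n$ in mode $q$ for each $(q,n)\in\sigma$, and with $t_q$ in every other mode of $S$.

These tensors lie in $W_S\otimes\mathbb K(t)$. They span it, because the patterns using all modes of $S$ give the rows of the unfolding. By multilinearity,

$$\frac{\partial w_\sigma}{\partial t_{q,n}}=\begin{cases}w_{\sigma\cup\{(q,n)\}}&\text{if }\sigma\text{ does not use mode }q,\\[2pt]0&\text{otherwise.}\end{cases} \tag{12}$$

Give the pairs distinct powers of two as weights, and order the patterns by total weight. Call $\sigma$ a *pivot* if $w_\sigma$ is not in the $\mathbb K(t)$-span of the $w_\rho$ with $\rho<\sigma$. The pivots index a basis, so their family $\mathcal D$ has $R_S$ members.

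**The family $\mathcal D$ is closed under subsets.** Suppose that $\sigma$ is not a pivot, and write

$$w_\sigma=\sum_{\rho<\sigma}c_\rho(t)\,w_\rho.$$

Let $y=(q,n)$, where $\sigma$ does not use mode $q$. Differentiating and using (12), we get

$$w_{\sigma\cup\{y\}}=\sum_{\rho<\sigma}\frac{\partial c_\rho}{\partial t_{q,n}}\,w_\rho+\sum_{\substack{\rho<\sigma\\ \rho\text{ does not use }q}}c_\rho\,w_{\rho\cup\{y\}}.$$

Every pattern on the right has smaller weight than $\sigma\cup\{y\}$. Thus no pattern containing a non-pivot is a pivot, which proves the claim.

**Specialization.** The determinant of the pivot tensors in a fixed basis of $W_S$ is a nonzero polynomial $\Delta_S(t)$. Put $\Delta=\prod_S\Delta_S$. If $\Delta(e)\ne0$, then for every $S$ the tensors $w_\sigma(e)$, $\sigma\in\mathcal D$, form a basis of $W_S$.

**Counting.** Let $U\subseteq S$. If $\sigma$ does not use some mode $q\in U$, then

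$$w_\sigma(e)\in W_{S\setminus\{q\}}\bullet_qe_q\subseteq D_{S\setminus U,U}.$$

Hence $d(S\setminus U,U)$ is at most the number of pivots that use all modes of $U$. Summing over $U$ and applying Lemma 2 yields

$$\sum_{U\subseteq S}d(S\setminus U,U)\le\sum_{\sigma\in\mathcal D}2^{|\sigma|}\le R_S^{\,\gamma}.$$

Finally, all $2^{|\sigma|}$ subsets of a pivot are pivots, so $|\sigma|\le\log_2R_S$. This gives the last assertion. ∎

### 8.3. Proof of Theorem 5

**First assertion.** The argument adapts Strassen's commutator method [14]. Consider the $3\times3\times3$ tensor

$$\mathcal Y(x,y,z)=x_0y_0z_0+z_0(x_1y_1+x_2y_2)+y_0(x_1z_1+x_2z_2)+x_0y_1z_2 .$$

Let $f=(f_1,f_2,f_3)$ be reference vectors. For $i\ne j$, contract the remaining mode with its reference vector. Denote the resulting matrix, with rows in mode $i$ and columns in mode $j$, by $H_{ij}(f)$. Let $M(f)$ be the $9\times9$ matrix with off-diagonal blocks $(j-i)H_{ij}(f)$ and zero diagonal blocks.

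At $f_1=f_2=f_3=(1,0,0)^T$, we have

$$M(f)=\begin{pmatrix}0&I&2I\\-I&0&J\\-2I&-J^T&0\end{pmatrix},\qquad J=\begin{pmatrix}1&0&0\\0&0&1\\0&0&0\end{pmatrix}.$$

A vector $(u,v,w)$ is in the kernel exactly when $v=-2w$, $u=Jw$ and $(J-J^T)w=0$. The rank is therefore $8$ at this point, and at least $8$ for generic $f$.

Let $\mathcal X$ be the outer product of $m$ copies of $\mathcal Y$, with modes $(k,i)$ for $1\le k\le m$ and $1\le i\le3$. The largest unfolding rank of $\mathcal Y$ is $3$, so $R=3^m$. Take generic references $f^{(1)},\dots,f^{(m)}$ and an order-free train of size $K$. The matrix

$$H\big[(i_k,n_k)_k,\,(j_k,n'_k)_k\big]=a^T\Big(\prod_{k=1}^mG_{(k,i_k)}(\epsilon_{n_k})\Big)\Big(\prod_{k=1}^mG_{(k,j_k)}(\epsilon_{n'_k})\Big)b$$

has rank at most $K$. When $i_k\ne j_k$ for all $k$, no mode is repeated. By (2), the entry is then $\prod_k[H_{i_kj_k}(f^{(k)})]_{n_k,n'_k}$.

Multiply $H$ entrywise by $\prod_k(j_k-i_k)$. This multiplier has rank at most $2^m$ and vanishes on all remaining entries. The result has rank at most $2^mK$ and equals

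$$M(f^{(1)})\otimes\cdots\otimes M(f^{(m)}).$$

Therefore $2^mK\ge8^m$, that is, $K\ge4^m$.

**Second assertion.** Put $s=(1,-1)^T$. The uniform distribution on binary words of even parity has the tensor

$$\mathcal X=2^{-Q}\big(\mathbf 1^{\circ Q}+s^{\circ Q}\big),$$

for which $R=2$. The value $\mathcal X(s_S,\mathbf 1_{S^c})$ is $1$ if $S=\emptyset$ or $S=[Q]$, and $0$ otherwise.

Given an order-free train of size $K$, form the $Q\times Q$ matrix

$$H_{ij}=\big(a^TG_1(s)\cdots G_i(s)\big)\big(G_{j+1}(s)\cdots G_Q(s)\,b\big),\qquad1\le i,j\le Q.$$

Its rank is at most $K$. By (2), $H_{ii}=1$ and $H_{ij}=0$ for $i<j$. It is thus triangular and nonsingular, so $K\ge Q$. ∎
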